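# A Short Proof of a Lagrange Multiplier Theorem of Colonius, with Application to Linear Delay Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of Colonius' multiplier theorem for continuously differentiable problems with a closed convex constraint set and a closed convex cone constraint, of which only the infinite dimensional part is assumed regular. The proof consists of one geometric series and one duality argument based on uniform boundedness. It needs no open mapping theorem, variational principle or penalized problem, and works in arbitrary Banach spaces. We also deduce Colonius' maximum principle for linear delay systems with fixed final state, assuming a closed attainable subspace and an interiority condition on the optimal control.

## 1. Introduction

This paper gives a simpler proof of the Lagrange multiplier theorem of Colonius [4, Theorem 3.3]. That theorem concerns constraints $q\in Q$ and $g(q)\in-K\subset\mathbb R^n\times Z$, where neither $Q$ nor $K$ need have interior points. A regularity condition on the $Z$-component alone yields a multiplier $(l_0,l_1,l_2)$ whose finite dimensional part $(l_0,l_1)$ is nonzero. The complete proof is in section 3, and section 4 treats the application to delay systems.

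Earlier proofs of such theorems follow two lines. Zowe and Kurcyusz [19], who assume regularity of the whole constraint, first prove a generalized open mapping theorem. They then use Robinson's stability theorem [14] to justify linearization, and finally separate convex sets; see also [2]. Written out in full, this takes a category argument and two successive approximation arguments before the separation.

The second line passes to the limit in optimality conditions for auxiliary problems. In [4] these are penalized problems, whose analysis requires weak\* continuity assumptions and projections onto cones in a Hilbert space. The limit is controlled by the open mapping theorem of [19] and a perturbed version of it. Auxiliary minimizers can also be obtained from Ekeland's principle [3, 10, 11]. One then needs subdifferentials of distance functions, estimates that transfer the conditions to the optimal point, and a separate result to control the limit, such as the lemma on sets of finite codimension in [10, p. 142] or its extension by Bachir and Blot [1].

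The proof below has two steps:

(i) Optimality alone implies that the closure of a certain convex set $S$ of first order variations is not a neighborhood of $0$. Hence there are functionals of arbitrarily large norm which are $\ge-1$ on $S$.

(ii) After normalization by their finite dimensional parts, these functionals are pointwise bounded by regularity. They are therefore bounded, and any weak\* cluster point is a multiplier.

The saving comes from the order of these steps. All the functionals are bounded below on the same set $S$, so regularity can be used for one vector at a time. Its uniform version, which is what the open mapping theorem supplies, is never needed. Neither are tangent directions to the feasible set or auxiliary minimizers.

The individual devices are classical. The iteration in step (i) is that of Graves [8], carried out inside a convex set; for the view of optimality as a failure of covering, see [7]. The normalization and the two-sided estimate in step (ii) are taken from [4], which builds on McShane [13]. That separation and uniform boundedness can replace a category argument is familiar from the theory of barrelled spaces [16, Chapter 27]. Our contribution is the resulting short proof. We claim no priority for the statement in general Banach spaces; compare [2, Chapter 3] and Colonius' later note [6], whose full text we have not seen.

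## 2. Notation

All Banach spaces are real. The closed unit ball of $X$ is $U_X$, the dual space is $X^*$, and $|\cdot|$ is the Euclidean norm. For $M\subset X$, let $\overline M$ be the norm closure and $\operatorname{cone}M:=\bigcup_{\alpha\ge0}\alpha M$. If $M$ is convex and contains $0$, the sets $\alpha M$ increase with $\alpha$. Hence, for such sets,

$$\operatorname{cone}(M\cap U_X)=\operatorname{cone}M,\qquad \operatorname{cone}(M_1\times M_2)=\operatorname{cone}M_1\times\operatorname{cone}M_2. \tag{2.1}$$

For a convex cone $K$, put $K(z):=\operatorname{cone}(K+z)$, and let $K^*$ be the set of continuous linear functionals that are nonnegative on $K$. Fréchet derivatives are denoted by $D$.

Besides the mean value inequality, section 3 uses only three textbook facts [15, Chapters 2 and 3]:

- A point outside a nonempty closed convex set can be strictly separated from it by a continuous linear functional.
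- A pointwise bounded sequence in $X^*$ is norm bounded. (For a proof in a few lines without Baire's theorem, see [17].)
- A bounded sequence in $X^*$ has a weak\* cluster point.

## 3. Lagrange Multiplier Theorem in Banach Spaces

We state the problem, prove one lemma for each of the two steps, and then read off the theorem.

*Problem 1:* Minimize $g_0(q)$ subject to

$$g(q)\in-K\subset\mathbb R^n\times Z,\qquad q\in Q\subset Y.$$

Here $Y$ and $Z$ are Banach spaces, $Q$ is closed and convex, and $K=K_1\times K_2$ with closed convex cones $K_1\subset\mathbb R^n$ and $K_2\subset Z$. The real function $g_0$ and the map $g=(g_1,g_2)$ are continuously Fréchet differentiable on an open set containing $Q$.

**Lemma 3.1.** *Let $X,V$ be Banach spaces and let $C\subset U_X$ be closed and convex with $0\in C$. Let $F$ be a continuously differentiable map from an open set containing $C$ into $V$, with $F(0)=0$, and put $A:=DF(0)$. If $\overline{AC}$ is a neighborhood of $0$, then so is $F(C)$.*

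*Proof.* Choose $\delta>0$ with $\delta U_V\subset\overline{AC}$, and $r\in(0,1]$ with $\|DF(x)-A\|\le\delta/4$ for $x\in rC$. Put $r_i:=2^{-i-1}r$ for $i\ge0$, and let $\|w\|\le\delta r_0$. Starting from $x_0:=0$, we construct $x_{i+1}=x_i+r_ic_i$ with $c_i\in C$ such that

$$\|w-F(x_i)\|\le\delta r_i. \tag{3.1}$$

Since $\sum r_i=r$, all such points lie in the convex set $rC\subset C$. If (3.1) holds for $i$, the choice of $\delta$ gives $c_i\in C$ with

$$\|w-F(x_i)-r_iAc_i\|\le\delta r_i/4,$$

and the mean value inequality gives

$$\|F(x_{i+1})-F(x_i)-r_iAc_i\|\le\delta r_i/4.$$

Together these yield (3.1) for $i+1$. The $x_i$ converge to some $x\in C$, and $F(x)=w$ by (3.1). □

**Lemma 3.2.** *Let $S\subset V:=\mathbb R^N\times Z$ be convex with $0\in S$, and let the projection of $\operatorname{cone}S$ to $Z$ be all of $Z$. If $\overline S$ is not a neighborhood of $0$, there is $\lambda=(a,b)\in\mathbb R^N\times Z^*$ with $|a|=1$ and $\lambda\ge0$ on $S$.*

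*Proof.* Take $w_j\notin\overline S$ with $w_j\to0$, and separate $w_j$ strictly from $\overline S$ by $\lambda_j=(a_j,b_j)$. Since $0\in S$, we can scale $\lambda_j$ so that $\langle\lambda_j,w_j\rangle<-1\le\inf_S\lambda_j$. Thus

$$\lambda_j\ge-1\ \text{ on }S,\qquad\|\lambda_j\|\to\infty. \tag{3.2}$$

Put $\mu_j:=\lambda_j/(1+|a_j|)$. By assumption, each $w\in V$ can be written as $\alpha w'+(e,0)$ with $\alpha\ge0$, $w'\in S$, $e\in\mathbb R^N$. Therefore

$$\langle\mu_j,w\rangle\ge-\alpha-|e|\qquad\text{for all }j.$$

Applying this also to $-w$, we see that $(\mu_j)$ is pointwise bounded, hence norm bounded. By (3.2), this forces $|a_j|\to\infty$.

Let $\lambda=(a,b)$ be a weak\* cluster point of $(\mu_j)$. As $\mathbb R^N$ is finite dimensional, $|a|=\lim|a_j|/(1+|a_j|)=1$. On $S$ we have $\mu_j\ge-1/(1+|a_j|)\to0$, so $\lambda\ge0$ there. □

**Theorem 3.1** (Lagrange Multiplier Theorem). *Let $q^0$ be an optimal solution of Problem 1 such that*

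$$Dg_2(q^0)(Q-q^0)+K_2\big(g_2(q^0)\big)\ \text{ is a neighborhood of }0\in Z. \tag{3.3}$$

*Then there exist $l_0\le0$ and $l=(l_1,l_2)\in\mathbb R^n\times Z^*$ with $(l_0,l_1)\ne(0,0)$ and*

(i) $l\in K^*=K_1^*\times K_2^*$;

(ii) $[-l_0Dg_0(q^0)+Dg(q^0)^*l][q-q^0]\ge0$ *for all* $q\in Q$;

(iii) $\langle l_1,g_1(q^0)\rangle=0$ *and* $\langle l_2,g_2(q^0)\rangle=0$.

*Moreover, $l_0\neq0$ under the stronger assumption that*

$$Dg(q^0)(Q-q^0)+K\big(g(q^0)\big)\ \text{ is a neighborhood of }0\in\mathbb R^n\times Z. \tag{3.4}$$

*Proof.* In $X:=Y\times\mathbb R\times(\mathbb R^n\times Z)$ consider the sets

$$M:=(Q-q^0)\times[0,\infty)\times\big(K+g(q^0)\big),\qquad C:=M\cap U_X.$$

Both are closed and convex and contain $0$. Define a map with values in $\mathbb R^{1+n}\times Z$ by

$$F(y,s,k):=\big(g_0(q^0+y)-g_0(q^0)+s,\ \ g(q^0+y)-g(q^0)+k\big),$$

and let $S:=DF(0)C$. If $F(y,s,k)=(-\varepsilon,0)$ with $(y,s,k)\in C$ and $\varepsilon>0$, then $q^0+y$ is feasible and has smaller cost than $q^0$. So $F(C)$ is not a neighborhood of $0$, and by Lemma 3.1 neither is $\overline S$.

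By (2.1), the projection of $\operatorname{cone}S$ to $Z$ is a cone containing the set in (3.3), so it equals $Z$. Lemma 3.2 now gives $\lambda=(-l_0,l_1,l_2)$ with $|(l_0,l_1)|=1$ which is nonnegative on $\operatorname{cone}S\supset DF(0)M$. This means that

$$-l_0\big[Dg_0(q^0)y+s\big]+\big\langle l,Dg(q^0)y+k\big\rangle\ge0\qquad\text{for all }(y,s,k)\in M.$$

The point $(0,1,0)$ gives $l_0\le0$, and the points $(q-q^0,0,0)$ give (ii). The points $(0,0,k)$ show that $l\ge0$ on $K+g(q^0)$. This set contains $K$, because $-g(q^0)\in K$, and (i) follows. It also contains $g(q^0)$, so

$$\langle l_1,g_1(q^0)\rangle+\langle l_2,g_2(q^0)\rangle\ge0.$$

Both terms are nonpositive by (i), which proves (iii).

Finally, if $l_0=0$, then $l$ is nonnegative on the set in (3.4). If that set is a neighborhood of $0$, we get $l=0$, contrary to $|(l_0,l_1)|=1$. □

**Remark 3.1.** Weakly\* closed sets are norm closed, so Theorem 3.1 contains [4, Theorem 3.3]. (The space $\mathbb R^n\times Z$ in that statement is to be read as $\mathbb R^n\times Z^*$, as its proof shows.) The preduals, the weak\* continuity assumptions, the embedding into a Hilbert space and the consistency condition on $K_2$ required in [4] have not been used.

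**Remark 3.2.** In [4, Remark 3.3] it is noted that the multiplier is a cluster point of normalized penalty multipliers. Our argument gives this as well. Assume (3.3), and suppose that $\varepsilon_j\to0$, $q^j\to q^0$ and $l^j\in K^*$ satisfy the conditions produced by penalization:

$$\langle l^j,g(q^j)\rangle\ge0,\qquad[Dg_0(q^j)+Dg(q^j)^*l^j][q-q^j]\ge-\varepsilon_j\|q-q^0\|\quad(q\in Q).$$

Since $C$ is bounded and $g$, $Dg$, $Dg_0$ are continuous, there are positive $\eta_j\to0$ with $(1,l^j)\ge-\eta_j\|(1,l^j)\|$ on $S$. Hence $\lambda_j:=(1,l^j)/(\eta_j\|(1,l^j)\|)$ satisfies (3.2). By the proof of Lemma 3.2, the sequence $(1,l^j)/|(1,l_1^j)|$ is bounded, and each of its weak\* cluster points $(-l_0,l)$ satisfies the conclusions of Theorem 3.1.

## 4. Application to Linear Delay Systems

We now derive the maximum principle [4, Theorem 4.3]. Let $h>0$ and $\tau:=t_1-h>t_0$, and write $T:=[t_0,t_1]$, $T_0:=[t_0,\tau]$, $T_1:=[\tau,t_1]$. As usual, $x_t(s):=x(t+s)$ for $s\in[-h,0]$.

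*Problem 2:* Minimize $\int_Tf(x(t),u(t))\,dt$ subject to $x_{t_0}=\varphi_0$, $x_{t_1}=\varphi_1$ and

$$\dot x(t)=A_0x(t)+A_1x(t-h)+B_0u(t),\qquad u(t)\in\Omega(t)\qquad\text{for a.e. }t\in T.$$

Here $f:\mathbb R^n\times\mathbb R^m\to\mathbb R$ is continuously differentiable, the matrices are constant, $\varphi_0$ is integrable with $\varphi_0(0)=0$, and $\varphi_1$ is absolutely continuous. The sets $\Omega(t)\subset\mathbb R^m$ are nonempty, closed, convex and uniformly bounded, and depend measurably on $t$.

We use two selection theorems [18, Theorems I.7.8 and I.7.10]. By Castaing's theorem, there are countably many measurable selections $\omega_i$ of $\Omega$ whose values are dense in $\Omega(t)$ a.e. By Filippov's theorem, each measurable selection of $B_0\Omega$ has the form $B_0\omega$ for a measurable selection $\omega$ of $\Omega$.

For $v\in Y:=L_\infty(T,\mathbb R^m)$, let $z^v$ solve the system equation with control $v$ and zero initial function. The attainable subspace is

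$$\mathcal A:=\{z^v|T_1:v\in Y\}\subset W^{1,\infty}(T_1,\mathbb R^n).$$

The map $\varphi\mapsto(\varphi(\tau),\dot\varphi-A_0\varphi)$ is an isomorphism of $W^{1,\infty}(T_1,\mathbb R^n)$ onto $\mathbb R^n\times L_\infty(T_1,\mathbb R^n)$. It takes $z^v|T_1$ to

$$Gv:=\big(z^v(\tau),\ [A_1z^v(\cdot-h)+B_0v]\,|\,T_1\big).$$

Put $\mathcal B:=\operatorname{Im}B_0$ and $Z:=\{0\}\times L_\infty(T_1,\mathcal B)$. The following weak form of a result of Kurcyusz and Olbrot [9] will suffice.

**Lemma 4.1.** *If $\mathcal A$ is closed, then $GY=E\oplus Z$, where $E$ is a finite dimensional subspace of $\mathbb R^n\times L_\infty(T_1,\mathcal B^\perp)$.*

*Proof.* If $v=0$ on $T_0$, then $Gv=(0,B_0v|T_1)$. Hence $Z\subset GY$, and $GY=E\oplus Z$ with the closed subspace $E:=GY\cap(\mathbb R^n\times L_\infty(T_1,\mathcal B^\perp))$.

Let $P$ be the orthogonal projection onto $\mathcal B^\perp$. Then $E$ is the range of $v\mapsto(z^v(\tau),PA_1z^v(\cdot-h)|T_1)$. This operator is compact by the Arzelà–Ascoli theorem, and a compact operator with closed range has finite rank [15, Theorem 4.18]. □

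Fix an optimal solution $(x^0,u^0)$. Let $f_x(t),f_u(t)$ be the partial gradients of $f$ along it, and put

$$Q:=\{v\in Y:u^0(t)+v(t)\in\Omega(t)\text{ a.e.}\}.$$

**Theorem 4.1.** *Suppose that $\mathcal A$ is closed in $W^{1,\infty}(T_1,\mathbb R^n)$ and that, for some $\delta>0$,*

$$B_0u^0(t)+\delta U_{\mathcal B}\subset B_0\Omega(t)\qquad\text{for a.e. }t\in T_1. \tag{4.1}$$

*Then there exist $l_0\le0$ and $\psi\in L_\infty(T,\mathbb R^n)$, absolutely continuous on $T_0$, with $(l_0,\psi(\tau),\psi|T_1)\ne0$ and*

(i) $\dot\psi(t)=l_0f_x(t)-A_0^*\psi(t)-A_1^*\psi(t+h)$ *for a.e.* $t\in T_0$;

(ii) $[l_0f_u(t)-B_0^*\psi(t)]\cdot[u^0(t)-\omega]\ge0$ *for a.e.* $t\in T$ *and all* $\omega\in\Omega(t)$.

*If, in addition, $\{z^v|T_1:v\in Q\}$ is a neighborhood of $0$ in $\mathcal A$, one can take $l_0=-1$.*

*Proof.* The point $v=0$ solves Problem 1 with $g:=G:Y\to E\oplus Z$, $K:=\{0\}$ and $g_0(v):=\int_Tf(x^0+z^v,u^0+v)\,dt$. The functional $g_0$ is continuously differentiable on $Y$, and Gronwall's inequality gives

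$$|Dg_0(0)v|=\Big|\int_T(f_x\cdot z^v+f_u\cdot v)\,dt\Big|\le c\|v\|_{L_1}.$$

Here and below, $c$ denotes various constants.

Let $y\in L_\infty(T_1,\mathcal B)$ with $\|y\|_\infty\le\delta$. By (4.1) and Filippov's theorem, $\Omega$ has a measurable selection $\omega$ on $T_1$ with $B_0(\omega-u^0)=\delta y/|y|$, where $0/0:=0$. Put $v:=\delta^{-1}|y|(\omega-u^0)$ on $T_1$ and $v:=0$ elsewhere. Since the sets $\Omega(t)$ are convex and uniformly bounded,

$$v\in Q,\qquad Gv=(0,y),\qquad\|v\|_{L_1}\le c\|y\|_{L_1}. \tag{4.2}$$

In particular, (3.3) holds. Theorem 3.1 gives $l_0\le0$ and $l\in(E\oplus Z)^*$, not both zero, with

$$-l_0Dg_0(0)v+\langle l,Gv\rangle\ge0\qquad\text{for all }v\in Q. \tag{4.3}$$

The additional assumption of the theorem is (3.4), and under it we may scale to $l_0=-1$.

By (4.2) and (4.3), $\langle l,(0,y)\rangle\ge-c\|y\|_{L_1}$ whenever $\|y\|_\infty\le\delta$. Changing signs and scaling shows that $l|Z$ is continuous in the $L_1$-norm. It is therefore represented by an element of $Z$ through the scalar product of $\mathbb R^n\times L_2(T_1,\mathbb R^n)$. Since $\dim E<\infty$, the functional $l|E$ is represented in the same way by an element of $E$. As $E\perp Z$, the sum $(a,\rho)\in\mathbb R^n\times L_\infty(T_1,\mathbb R^n)$ of these two elements represents $l$.

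Let $p$ solve $\dot p=l_0f_x-A_0^*p$ on $T_1$ with $p(t_1)=0$. Put $\psi:=\rho+p$ on $(\tau,t_1]$. Define $\psi$ on $T_0$ by solving (i) backwards, in steps of length $h$, from $\psi(\tau):=a+p(\tau)$. If $l_0=0$, then $p=0$ and $(\psi(\tau),\psi|T_1)=(a,\rho)\ne0$. This proves nontriviality.

For $v\in Y$, write $z:=z^v$ and $y:=\dot z-A_0z=A_1z(\cdot-h)+B_0v$. Integration by parts, with $z=0$ up to time $t_0$, and the representation of $l$ give

$$\begin{aligned}
-l_0\int_{T_0}f_x\cdot z\,dt&=-\psi(\tau)\cdot z(\tau)+\int_{T_0}\psi\cdot y\,dt-\int_T\psi(t)\cdot A_1z(t-h)\,dt,\\
-l_0\int_{T_1}f_x\cdot z\,dt&=p(\tau)\cdot z(\tau)+\int_{T_1}p\cdot y\,dt,\\
\langle l,Gv\rangle&=a\cdot z(\tau)+\int_{T_1}\rho\cdot y\,dt.
\end{aligned}$$

The right-hand sides add up to $\int_T\psi\cdot B_0v\,dt$. Thus (4.3) becomes

$$\int_T(-l_0f_u+B_0^*\psi)\cdot v\,dt\ge0\qquad\text{for all }v\in Q.$$

Take $v=\omega_i-u^0$ on an arbitrary measurable subset of $T$, and $v=0$ elsewhere. This gives (ii) for $\omega=\omega_i(t)$ and all $i$ outside a single null set. The general case follows by density. □

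**Remark 4.1.** Condition (4.1) is condition (4.20) of [4]. The further hypotheses (4.18) and (4.19) of [4, Theorem 4.3], on semicontinuity and on attainable velocities, are not needed. The idea of regularizing the multiplier by an $L_1$-estimate comes from [4], where it is attributed to [12]. The explicit variation in (4.2) replaces the approximation by simple functions used there. For nonlinear relaxed systems, see [5].
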